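# THE OPTIMAL ALLOCATION OF EFFORT AMONG TASKS OF UNEQUAL DIFFICULTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed amount of time is divided among $n$ independent tasks, at least $m$ of which must be done correctly. The chance of success on each task rises linearly from 0 to 1, at a rate which may differ arbitrarily between tasks. The probability of overall success can have exponentially many local maxima. We show that at most one of them uses any given set of tasks, so that there are at most $n-m+1$ candidates for the optimum. We then show that an allocation within a factor $1-\varepsilon$ of the optimum can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, for every budget. The proofs rest on an explicit diagonalization of the second-order conditions.

§1. **Introduction.** A student faces an examination with one question on each of $n$ chapters, and needs $m$ correct answers. Chapter $i$ takes $c_i$ hours to read. If he has read a fraction $p_i$ of it, he answers its question correctly with probability $p_i$, independently of the other questions. He has $\alpha$ hours. How should he use them?

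Number the tasks so that $0<c_1\le\dots\le c_n$, and let $S$ be the number of correct answers. The problem is to maximize

$$F(p)=\Pr(S\ge m)\qquad\text{subject to}\qquad \sum c_ip_i\le\alpha,\quad 0\le p_i\le1. \tag{1}$$

If $\alpha\ge c_1+\dots+c_m$, the student can pass with certainty. We therefore assume $0<\alpha<c_1+\dots+c_m$.

When the costs $c_i$ are equal, Grofman and Owen (1987) show that the time should be split evenly among some number $d$ of the tasks, so that only $d$ remains to be chosen.$^{(1)}$ They formulate the problem for dissimilar tasks as well, but leave it unsolved.

With unequal costs there is no symmetry to identify the solutions of the first-order conditions. Nor is (1) a convex program: for $c_i=1$ and $m-1<\alpha<m$, each of the $\binom nm$ even splits among $m$ tasks is a strict local maximum. Nevertheless, the reduction to a single integer survives. Call task $i$ *studied* if $p_i>0$, and *mastered* if $p_i=1$.

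**THEOREM 1.** *For each set $K$, problem (1) has at most one local maximum whose set of studied tasks is $K$. At this maximum, a task $i\in K$ is mastered if and only if $c_i\le\tau$, where $\tau$ is the unique solution of*

$$\sum\min(c_j,\tau)=\alpha, \tag{2}$$

*the sum being over the $m$ cheapest tasks of $K$. Up to interchanging tasks of equal cost, every global maximum has $K=\{1,\dots,d\}$ for some $m\le d\le n$.*

For equal costs, uniqueness forces an even split, and we recover the theorem of Grofman and Owen. They also observe that a larger budget favors concentration. The next theorem gives a form of this for a fixed set of tasks.

**THEOREM 2.** *Let the costs be distinct. Suppose that, for some budget, the problem restricted to a set $K$ has a local maximum with $0<p_i<1$ for all $i\in K$. Then it has exactly one such maximum for every smaller positive budget. This maximum depends analytically on the budget. For each $j$, the fraction of the time it gives to the $j$ cheapest tasks of $K$ is nondecreasing in the budget.*

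**THEOREM 3.** *There is a deterministic algorithm which, given $m$ and rational $c_1,\dots,c_n,\alpha$ and $\varepsilon\in(0,1)$, finds a feasible $p$ with $F(p)\ge(1-\varepsilon)\max F$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$.*

The plan is to diagonalize the Hessian of $F$ on the budget plane, and to show that an interior local maximum cannot disappear when the budget is lowered. Every such maximum can then be traced back to budget zero, where the problem becomes a concave one. The algorithm follows the same path forward.

---

(1) The equal-cost case is also contained in Hoeffding (1956). See Derman, Lieberman and Ross (1974) for its reliability interpretation, and Gleser (1975) and Boland and Proschan (1983) for refinements by majorization. For asymmetric problems of this kind, the standard method is to enumerate approximate distributions of $S$ (Daskalakis and Papadimitriou, 2015). In this way De (2018) solves the related Bernoulli knapsack problem, with additive error $\varepsilon$ in the probability, in time $\mathrm{poly}(n)(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. Such lists of distributions cannot have length polynomial in $1/\varepsilon$ (Diakonikolas, Kane and Stewart, 2015). We know of no earlier uniqueness theorem or polynomial algorithm for (1).

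---

§2. **The tasks that are mastered.** Put $q_i=1-p_i$ and $P_r=\Pr(S=r)$. Superscripts indicate omitted tasks: $P^{ij}_r$ is the probability of exactly $r$ successes among the tasks other than $i$ and $j$. The partial derivatives $F_i$ and the Hessian $H$ of $F$ are

$$F_i=P^i_{m-1},\qquad H_{ij}=P^{ij}_{m-2}-P^{ij}_{m-1}\quad(i\ne j),\qquad H_{ii}=0.$$

As in Grofman and Owen,

$$F_i-F_j=(p_j-p_i)H_{ij}. \tag{3}$$

Counting the successes in outcomes with $S=m$, and the failures in outcomes with $S=m-1$, gives

$$\sum p_iF_i=mP_m,\qquad \sum q_iF_i=(n-m+1)P_{m-1}. \tag{4}$$

We also use Newton's inequality: the support of a sum of independent indicators is an interval, on which $P_r^2>P_{r-1}P_{r+1}$.

**LEMMA 1.** *At a local maximum the budget is exhausted, and the mastered tasks are those described in Theorem 1.*

***Proof.*** Feasible points with $F>0$ are dense, so $F(p)>0$ and $|K|\ge m$. Let $K_1$ be the set of mastered tasks, $t=|K_1|$, and $K_2=K\setminus K_1$. The bound on $\alpha$ gives $t<m$. Thus $K_2$ is nonempty and $F_i>0$ on $K_2$, so the budget is exhausted.

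There is therefore a $\lambda>0$ with $F_i=\lambda c_i$ on $K_2$ and $F_i\ge\lambda c_i$ on $K_1$. On $K_1$ we have $F_i=P_m$. Setting $\tau=P_m/\lambda$ and using (4), we get

$$c_i\le\tau\quad(i\in K_1),\qquad \sum_{K_1}c_i+(m-t)\tau=\alpha.$$

To obtain (2), it remains to show that $c_i>\tau$ on $K_2$. Since $F_i-P_m=q_i(P^i_{m-1}-P^i_m)$, we need $P^i_{m-1}>P^i_m$. If $K_2=\{i\}$, then $P^i_m=0$ and we are done.

Otherwise, take another $j\in K_2$. A transfer of time between $i$ and $j$ has second derivative $-2H_{ij}/(c_ic_j)$, so $H_{ij}\ge0$. Writing $Q=P^{ij}$, we have $Q_{m-2}\ge Q_{m-1}$, and $Q_{m-2}>0$ because $F_i>0$. By Newton's inequality $Q_{m-1}\ge Q_m$, and the three numbers are not all equal. Hence

$$P^i_{m-1}-P^i_m=p_j(Q_{m-2}-Q_{m-1})+q_j(Q_{m-1}-Q_m)>0.$$

Finally, the left side of (2) increases strictly until it exceeds $\alpha$, so $\tau$ is unique. Q.E.D.

Given $K$, we may now delete the unstudied and the mastered tasks, and adjust $n$, $m$ and $\alpha$. The *reduced problem* has $\alpha<mc_1$, and we seek its *interior maxima*, that is, its local maxima with all $0<p_i<1$.

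If $n=m$, then $F=\prod p_i$, and the only maximum is $p_i=\alpha/(mc_i)$. If $m=1<n$, then $H_{ij}<0$, and there is no interior maximum. From now on we assume $2\le m<n$.

**LEMMA 2.** *At an interior maximum, $H_{ij}>0$ for all $i\ne j$. Consequently $c_i<c_j$ implies $p_i>p_j$, and $c_i=c_j$ implies $p_i=p_j$.*

***Proof.*** We have seen that $H_{ij}\ge0$. Suppose $H_{ij}=0$. Then $c_i=c_j$ by (3), and both $F$ and $F_i$ are constant on the line $p+t(e_i-e_j)$. The points of this line near $p$ are thus local maxima with the same multiplier $\lambda$.

For a third index $l$, the derivative $F_l$ is then constant on the line. Its $t^2$ coefficient is $-\partial H_{ij}/\partial p_l$, which must therefore vanish. With $Q=P^{ijl}$ we have

$$H_{ij}=p_l(Q_{m-3}-Q_{m-2})+q_l(Q_{m-2}-Q_{m-1}).$$

It follows that $Q_{m-3}=Q_{m-2}=Q_{m-1}$. As $Q_{m-2}>0$, this contradicts Newton's inequality. The last assertion follows from (3). Q.E.D.

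§3. **The second-order conditions.** Let $u(t)=t(1-t)$, and let $u$ also denote the vector with entries $u_i=u(p_i)$. Put $\mu=\sum p_i$ and $\beta=c\cdot u$. Define a vector $v(z)$ and two rational functions by

$$v_i(z)=\frac{u_i}{p_i-z},\qquad A(z)=m-1-\mu+z-\sum_i v_i(z),\qquad B(z)=c\cdot v(z).$$

**LEMMA 3.** *For every $p\in(0,1)^n$ and every $z$ different from all the $p_i$,*

$$(Hv(z))_i=F_i+\frac{A(z)F_i+\nabla F\cdot v(z)}{p_i-z}. \tag{5}$$

***Proof.*** The operator $\sum_{j\ne i}u_j\,\partial/\partial p_j$ multiplies the probability of an outcome of the tasks other than $i$ by its number of successes minus $\mu-p_i$. Applying it to $F_i$ gives

$$(Hu)_i=(m-1-\mu+p_i)F_i. \tag{6}$$

Now $(p_i-z)v_j=u_j+(p_i-p_j)v_j$. By (3) and (6),

$$(p_i-z)(Hv)_i=(m-1-\mu+p_i)F_i+\sum_j(F_j-F_i)v_j,$$

which is (5). Q.E.D.

The function $B$ increases from $-\infty$ to $+\infty$ between consecutive distinct values of the $p_i$. It has one zero $z_k$ in each of these gaps and, by its degree, no others. Put

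$$v^k=v(z_k),\qquad a_k=A(z_k),\qquad b_k=B'(z_k)=\sum_i\frac{c_iu_i}{(p_i-z_k)^2}>0.$$

For $k\ne l$ we have

$$\sum_i \frac{c_iv_i^kv_i^l}{u_i}=\frac{B(z_k)-B(z_l)}{z_k-z_l}=0.$$

Hence, at a point where $\nabla F=\lambda c$, Lemma 3 gives$^{(2)}$

$$v^l\cdot Hv^k=a_k\sum_i\frac{F_iv_i^kv_i^l}{u_i}=\begin{cases}\lambda a_kb_k&k=l,\\0&k\ne l.\end{cases} \tag{7}$$

If the $p_i$ are distinct, the $v^k$ form a basis of $c^\perp$. If some coincide, we must add the vectors which sum to zero on each class of equal $p_i$. These are $H$-orthogonal to the $v^k$, and at an interior maximum $H$ is negative definite on them by Lemma 2.

Call an interior point *stable* if $\nabla F=\lambda c$ and $H$ is negative definite on $c^\perp$. A stable point is an interior maximum for the budget $c\cdot p$. By (7), an interior maximum has all $a_k\le0$, and it is stable exactly when all $a_k<0$.

---

(2) Vectors of this form are familiar from the secular equation for constrained eigenvalue problems (Golub, 1973). Formulas (10) and (11) below are of the type found by Gibbons and Tsarev (1996) in hydrodynamics. No result from either paper is needed here.

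---

To see how the $a_k$ vary, we use the rational function $g=-A/B$. Its singularities at the $p_i$ are removable, and $g(z)\sim z^2/\beta$ at infinity. With $r_l=-a_l/b_l$, partial fractions give

$$g'(z)=\frac{2z}{\beta}+\text{const}-\sum_l\frac{r_l}{(z-z_l)^2},\qquad \Big(\frac1B\Big)'(z)=-\frac1\beta-\sum_l\frac1{b_l(z-z_l)^2}. \tag{8}$$

Define

$$\varphi_k(z)=g'(z)+\frac{r_k}{(z-z_k)^2},\qquad \gamma_k=\varphi_k(z_k),\qquad \sigma_k=\frac1\beta+\sum_{l\ne k}\frac1{b_l(z_k-z_l)^2}.$$

**LEMMA 4.** *At an interior maximum, $\gamma_k>0$ for all $k$. If the costs are distinct, then $g'(p_i)=0$ for all $i$.*

***Proof.*** The function

$$B(z)+c_iA(z)=c_i(m-1-\mu+z)+\sum_j\frac{(c_j-c_i)u_j}{p_j-z}$$

is regular at $p_i$. By (3) and (6), its value there is $\lambda^{-1}\sum_{j:\,p_j=p_i}H_{ij}u_j$. This is nonnegative, and it is zero when the costs are distinct. Now

$$g-\frac1{c_i}=-\frac{B+c_iA}{c_iB},$$

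and $-1/B$ has a zero with positive derivative at $p_i$. Thus $g'(p_i)\ge0$, with equality for distinct costs.

Since all $r_l\ge0$, formula (8) shows that $\varphi_k$ is concave on the closed gap containing $z_k$. It is nonnegative at both ends of the gap, and it is a nonzero rational function. It is therefore positive inside. Q.E.D.

With $c$ fixed, $z_k$ and $a_k$ are locally analytic functions of $p$. Let $D_0$ denote differentiation in the direction $u$, and $D_l$ differentiation in the direction $v^l$. We have

$$v_i(z)=\frac{u(z)}{p_i-z}+1-p_i-z. \tag{9}$$

So, at fixed $z$, the derivatives of $A(z)$ and $B(z)$ in a direction $x$ are respectively

$$u(z)\sum_i\frac{x_i}{(p_i-z)^2}\qquad\text{and}\qquad -c\cdot x-u(z)\sum_i\frac{c_ix_i}{(p_i-z)^2}.$$

We take $x=u$, $x=v^l$ with $l\ne k$, and $x=v^k$. In the second case we use, with $\Delta=z_k-z_l$,

$$\frac1{(p_i-z_l)(p_i-z_k)^2}=\frac1{\Delta(p_i-z_k)^2}-\frac1{\Delta^2}\Big(\frac1{p_i-z_k}-\frac1{p_i-z_l}\Big).$$

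Differentiating $B(z_k)=0$ and $a_k=A(z_k)$, we obtain

$$D_0z_k=u(z_k)+\frac\beta{b_k},\qquad D_lz_k=\frac{u(z_k)}{z_k-z_l},\qquad D_kz_k=\frac{u(z_k)B''(z_k)}{2b_k}, \tag{10}$$

$$D_0a_k=u(z_k)+\frac{\beta A'(z_k)}{b_k},\qquad D_la_k=\frac{u(z_k)(a_k-a_l)}{(z_k-z_l)^2},\qquad D_ka_k=u(z_k)b_k(\gamma_k-a_k\sigma_k). \tag{11}$$

For the last formula, the direct calculation gives $u(z_k)b_k$ times the value of $(A'B''-A''B')/(2B'^2)$ at $z_k$. That value is the derivative at $z_k$ of $-(A-a_k)/B=g+a_k/B$, which is $\gamma_k-a_k\sigma_k$ by (8).

**LEMMA 5.** *Every interior maximum is stable.*

***Proof.*** Suppose $a_k=0$. Then $Hv^k=\lambda c$ by (5), and $f(t)=F(p+tv^k)$ has $f'(0)=f''(0)=0$.

Let $w(t)$ be the vector $v^k$ recomputed at the point $p+tv^k$, and let $\psi(t)=\nabla F\cdot w(t)$. Since $c\cdot w(t)\equiv0$, we have $\psi(0)=\psi'(0)=0$. By (5), along the line,

$$w\cdot Hw=\psi\Big(1+\sum_i\frac{w_i^2}{u_i}\Big)+a_k\sum_i\frac{F_iw_i^2}{u_i}.$$

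Differentiate at $t=0$. The left side gives $f'''(0)+2\lambda c\cdot w'(0)=f'''(0)$. The right side gives $\lambda b_kD_ka_k=\lambda b_k^2u(z_k)\gamma_k$, which is positive by Lemma 4. Thus $f$ has no local maximum at $0$, a contradiction. Q.E.D.

§4. **Varying the budget.** Assume for now that the costs are distinct. By the implicit function theorem, a stable point lies on an analytic *branch* $p(\alpha)$ of stable points with $c\cdot p(\alpha)=\alpha$. Along it $p_1>\dots>p_n$. A dot will denote $d/d\alpha$.

The velocity is determined by $c\cdot\dot p=1$ and $v^k\cdot H\dot p=0$ for all $k$. By (6), $v^k\cdot Hu=\lambda\beta$. So (7) gives

$$\dot p=\frac u\beta+\sum_k\omega_kv^k,\qquad \omega_k=-\frac1{a_kb_k}>0. \tag{12}$$

Let $\theta_i=\log(p_i/q_i)$, so that $D_0\theta_i=1$ and $D_k\theta_i=1/(p_i-z_k)$. In particular $\dot\theta_1\ge1/\beta$.

Let $\pi_i=p_iF_i/P_m$. This is the probability that task $i$ succeeds, given $S=m$. By (4) we have $\lambda\alpha=mP_m$, so

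$$c_ip_i=\alpha\pi_i/m. \tag{13}$$

Also $\pi_i-\pi_j=(p_i-p_j)P^{ij}_{m-1}/P_m\ge0$ for $i<j$. Hence

$$p_i/p_j\ge c_j/c_i,\qquad \theta_i-\theta_j\ge\log(c_j/c_i)\qquad(i<j). \tag{14}$$

**LEMMA 6.** *Along a branch, $z_k-1\le a_k<0$, and each sum $\pi_1+\dots+\pi_j$ is nondecreasing in $\alpha$.*

***Proof.*** Put $\rho_k=(1-z_k+a_k)/(1-z_k)$. By (5),

$$D_k(p_iF_i)=p_iF_i\,\frac{1-z_k+a_k}{p_i-z_k}=\rho_k(p_iF_i+F_iv_i^k).$$

Summing over $i$ gives $D_kP_m=\rho_kP_m$. Therefore $D_k\pi_i=\rho_kF_iv_i^k/P_m$.

Given $S=m$, the outcomes form an exponential family with parameters $\theta_i$, as in conditional Poisson sampling (Chen, Dempster and Liu, 1994). So $D_0\pi=0$, and $\partial\pi/\partial\theta$ is a covariance matrix. Thus

$$0\le\sum_iD_k\theta_i\,D_k\pi_i=\rho_k\lambda b_k/P_m,$$

which shows that $\rho_k\ge0$.

As $i$ increases, the numbers $F_iv^k_i$ are first positive and then negative, and their total is zero. Their partial sums are therefore nonnegative. Now apply (12). Q.E.D.

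Next we bound the rate at which the $a_k$ can move away from zero. Put

$$\delta_k=\min_i|p_i-z_k|,\qquad L_k=\frac{u(z_k)}{\delta_k^2},\qquad M=\sum_k\omega_kL_k,\qquad T_k=\frac{u(z_k)\gamma_k}{a_k^2}>0,$$

$$R=\theta_1-\theta_n,\qquad W=\sum_{i<j}\log\frac{(p_i-p_j)^2}{u_iu_j},\qquad V=2W+nR.$$

Let $E$ be the set consisting of $0$, $1$, the $p_i$ and the $z_l$. Every $s\in E$ other than $z_k$ has $|s-z_k|\ge\delta_k$, and $u(s)\le u(z_k)+|s-z_k|$. It follows that

$$L_k\ge1,\qquad \frac1{\delta_k}\le2L_k,\qquad \frac{u(s)}{(s-z_k)^2}\le3L_k. \tag{15}$$

Comparing (8) with the Laurent expansion of $1/B$ at $z_k$, we also find

$$b_k\sigma_k=\frac{B'''(z_k)}{6b_k}-\Big(\frac{B''(z_k)}{2b_k}\Big)^2\le\frac1{\delta_k^2}. \tag{16}$$

**LEMMA 7.** *Along a branch, $R$ is increasing, and*

$$\Big|\frac d{d\alpha}\log|a_k|+T_k\Big|\le4nM,\qquad M\le\dot V. \tag{17}$$

***Proof.*** Substituting (11) in (12) gives

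$$\frac{\dot a_k}{a_k}=-T_k-\omega_k\big(2u(z_k)b_k\sigma_k+A'(z_k)\big)+\sum_{l\ne k}\frac{\omega_lu(z_k)}{(z_k-z_l)^2}. \tag{18}$$

Here $A'(z_k)=1-\sum_i u_i/(p_i-z_k)^2$. By (15) and (16), the terms after $-T_k$ have total absolute value at most $(3n+3)M\le4nM$.

Both $R$ and $W$ depend only on differences of the $\theta_i$, since

$$\frac{(p_i-p_j)^2}{u_iu_j}=4\sinh^2\frac{\theta_i-\theta_j}2. \tag{19}$$

Thus $D_0R=D_0W=0$. Moreover,

$$D_kR=\frac1{p_1-z_k}+\frac1{z_k-p_n}\ge\frac1{u(z_k)},$$

so $R$ is increasing.

Put $\eta_i=u(z_k)/(p_i-z_k)+\tfrac12-z_k$. By (9), $D_k$ of the $(i,j)$ term of $W$ is $(\tfrac12-2\eta_i\eta_j)/u(z_k)$. Also by (9),

$$\sum\eta_i=m-1-\tfrac n2+z_k-a_k,$$

which is at most $n/2$ in absolute value by Lemma 6. Hence

$$u(z_k)D_kW=\frac{n(n-1)}4+\sum\eta_i^2-\Big(\sum\eta_i\Big)^2\ge\sum\eta_i^2-\frac n4.$$

Since $u(z_k)^2/\delta_k^2\le2\sum\eta_i^2+\frac12$, we get

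$$L_k\le2D_kW+\frac{n+1}{2u(z_k)}\le D_kV.$$

Multiplying by $\omega_k$ and summing gives $M\le\dot V$. Q.E.D.

By (14) and (19), $4\sum_{i<j}\log\log(c_j/c_i)\le V\le n^2R$. So, over any part of a branch ending at the budget $\alpha_1$,

$$\int M\,d\alpha\le n^2R(\alpha_1)-4\sum_{i<j}\log\log(c_j/c_i). \tag{20}$$

To include the budget zero, write $p=\alpha y$ and

$$G(\alpha,y)=\alpha^{-m}F(\alpha y).$$

This is a polynomial, and $G(0,y)$ is the elementary symmetric function $e_m(y)$. We use the fact that $e_m^{1/m}$ is concave on the positive orthant (Marcus and Lopes, 1957). By (7) and $u_i\le p_i$, along a branch we have

$$x\cdot G_{yy}\,x\le-\min_k|a_k|\sum_i\frac{G_{y_i}}{y_i}\,x_i^2\quad(x\in c^\perp),\qquad G_{y_i}\ge y_n^{m-1}q_1^{\,n}. \tag{21}$$

**LEMMA 8.** *For distinct costs, the branch through a stable point with budget $\alpha_1$ extends to all of $(0,\alpha_1]$, and $y(\alpha)$ extends analytically to $0$. There is at most one stable point for each budget.*

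***Proof.*** Let $(\alpha_0,\alpha_1]$ be the largest interval on which the branch exists. On it, $R\le R(\alpha_1)$ and $p_1\le p_1(\alpha_1)<1$. So $y$ stays in a compact subset of the open simplex $\{y>0:\ c\cdot y=1\}$.

Since $T_k>0$, (17) gives

$$|a_k(\alpha)|\ge|a_k(\alpha_1)|\exp\Big(-4n\int_\alpha^{\alpha_1}M\Big), \tag{22}$$

and this is bounded away from zero by (20). By (21), any limit point $y^0$ of $y(\alpha)$ as $\alpha\downarrow\alpha_0$ is a stationary point of $G(\alpha_0,\cdot)$ on the simplex, with negative definite Hessian there.

The implicit function theorem gives a unique local curve of stationary points through $(\alpha_0,y^0)$, and our branch must coincide with it. If $\alpha_0>0$, this prolongs the branch. Hence $\alpha_0=0$.

Now $y^0$ is a strict local maximum of $e_m$ on the simplex. By concavity, it is the unique maximum. Any two branches therefore have the same limit $y^0$, and so agree near $\alpha=0$. The set of budgets where they agree is closed, and it is open by the implicit function theorem. So they agree throughout. Q.E.D.

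***Proof of Theorems 1 and 2.*** Given $K$, Lemma 1 determines the mastered tasks. The reduced problems with $n=m$ or $m=1$ were settled in §2.

Suppose some other reduced problem had two interior maxima. By Lemma 5 both are stable, so both persist under a small perturbation which makes the costs distinct. This contradicts Lemma 8.

At a global maximum, $c_i<c_j$ implies $p_i\ge p_j$. Otherwise, interchanging $p_i$ and $p_j$ would give a global maximum with time left over, contrary to Lemma 1. This proves Theorem 1.

Theorem 2 is immediate when $|K|=m$. In the remaining cases it follows from Lemmas 5, 6 and 8, together with (13). Q.E.D.

§5. **Computing the optimum.** Consider a reduced problem with distinct rational costs and $2\le m<n$, which has an interior maximum for the rational budget $\alpha^*<mc_1$. We shall follow its branch from $0$ almost to $\alpha^*$. Given a rational $\xi\in(0,1/2)$, put

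$$\alpha'=(1-\xi)\alpha^*,\qquad \alpha''=(1-\xi/2)\alpha^*.$$

We write "poly" for a bound polynomial in the input length and $\log(1/\xi)$. A positive quantity is *moderate* if it lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. All these polynomials can be fixed independently of the instance.

The *basic quantities* are $\beta$, the $b_k$, the $|a_k|$, and the distances between distinct points of $E$. The length of our steps will be governed by

$$N=\frac1\beta+nM+\sum_kT_k.$$

**LEMMA 9.** *The $y_i$, $q_i$ and $|a_k|$ are uniformly moderate on $(0,\alpha']$. For any moderate $h<\alpha'$, all basic quantities are moderate on $[h,\alpha']$, and $\int_h^{\alpha'}N\,d\alpha\le\mathrm{poly}$.*

***Proof.*** By (13), $p_1\le\alpha/\alpha^*$. So $q_i\ge\xi/2$ for $\alpha\le\alpha''$.

We next bound $\pi_n$ from below. With $C=\sum c_i$, (4) gives

$$\frac{C-\alpha}{(n-m+1)c_n}-1=\frac{P_{m-1}}{F_n}-1=p_n\Big(\frac{P^n_{m-2}}{P^n_{m-1}}-1\Big). \tag{23}$$

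Every set of $m-2$ tasks omits one of the first $m-1$. Adding such a task to it shows that $P^n_{m-2}/P^n_{m-1}\le(m-1)/p_{m-1}$. The $\pi_i$ are nonincreasing in $i$, are at most 1, and sum to $m$. So $\pi_{m-1}\ge1/n$, and (13) gives $p_n/p_{m-1}\le n\pi_n$. Thus (23) is at most $n^2\pi_n$ in absolute value.

Between $\alpha''$ and $\alpha^*$, the left side of (23) changes by at least $\xi\alpha^*/(2nc_n)$. By Lemma 6, $\pi_n$ is nonincreasing in $\alpha$. Hence

$$\pi_n\ge\frac{\xi\alpha^*}{4n^3c_n}\qquad(\alpha\le\alpha'').$$

So the $y_i=\pi_i/(mc_i)$ are moderate, $R\le\mathrm{poly}$, and $\int_0^{\alpha''}M\le\mathrm{poly}$ by (20).

On $[h,\alpha'']$, the $p_i$ and $\beta$ are now moderate, and so are the differences $p_i-p_j$, by (14). In the equation $B(z_k)=0$, the term from the nearest $p_i$ is bounded in size by the sum of the terms of opposite sign. Their denominators are at least half the gap containing $z_k$. Hence $\delta_k$ is moderate, and with it $b_k$ and all distances in $E$.

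We have $|a_k|\le1$ by Lemma 6. For $\alpha\le\alpha'\le t\le\alpha''$, (22) gives $|a_k(t)|\le2^{\mathrm{poly}}|a_k(\alpha)|$. Since $M\ge1/(|a_k|b_k)$,

$$\mathrm{poly}\ge\int_{\alpha'}^{\alpha''}M\ge\frac{2^{-\mathrm{poly}}}{|a_k(\alpha)|}.$$

Thus $|a_k(\alpha)|$ is moderate.

Finally, integrating $1/\beta\le\dot\theta_1$ and the first inequality of (17) over $[h,\alpha']$ bounds the integrals of $1/\beta$ and of the $T_k$. Q.E.D.

**LEMMA 10.** *There is an absolute constant $\kappa>0$ such that, at each $\alpha$ on the branch, $p$ extends holomorphically to the disc $|t-\alpha|\le\kappa/N(\alpha)$, with $|p_i(t)|\le2$. At real points of the branch in this disc, $N$ is within an absolute constant factor of $N(\alpha)$.*

***Proof.*** A *monomial* will mean a real constant times a product of a bounded number of basic quantities and their reciprocals. We claim that, along the branch, the logarithmic derivative of each basic quantity is a fixed sum of monomials whose absolute values total $O(N)$.

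*Distances.* By (10) and (12), a point $s\in E$ moves with velocity

$$u(s)\Big(\frac1\beta+\sum_{l:\,z_l\ne s}\frac{\omega_l}{s-z_l}\Big).$$

When $s=z_k$, we must add to this

$$J_k=\frac1{b_k}+\frac{\omega_ku(z_k)}{b_k}\sum_i\frac{c_iu_i}{(p_i-z_k)^3}.$$

Consider $(\dot s-\dot s')/(s-s')$. The terms in $1/\beta$ contribute $((1-s)-s')/\beta$. An index $l$ with $z_l\ne s,s'$ contributes

$$-\omega_l\Big(1+\frac{u(z_l)}{(s-z_l)(s'-z_l)}\Big).$$

An index with $z_l=s'$ contributes $\omega_lu(s)/(s-z_l)^2-J_l/(s-z_l)$, and the case $z_l=s$ is symmetric. By (15) and $1/b_l\le\omega_l$, the monomials belonging to $l$ total $O(\omega_lL_l)$.

*The quantities $\beta$ and $b_k$.* Each is a sum of positive monomials in the distances. Its logarithmic derivative is an average of theirs, with weights that are again monomials.

*The quantities $|a_k|$.* We use (18). The terms after $-T_k$ are sums of monomials, bounded as in Lemma 7. It remains to write $\gamma_k$ as a sum of positive monomials. Let $s<z_k<s'$ be the ends of the gap containing $z_k$. By Lemma 4, $\varphi_k(t)=r_k/(t-z_k)^2$ at $t=s$ and $t=s'$. Linear interpolation, with its remainder computed from (8), gives

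$$\gamma_k=\frac{r_k}{s'-s}\Big(\frac{s'-z_k}{(z_k-s)^2}+\frac{z_k-s}{(s'-z_k)^2}\Big)+(z_k-s)(s'-z_k)\sum_{l\ne k}r_l\Big(\prod_t\frac1{t-z_l}\Big)\Big(\sum_t\frac1{t-z_l}\Big),$$

where $t$ runs over $s,z_k,s'$. For each $l\ne k$ the three numbers $t-z_l$ have the same sign, so every term is positive. This proves the claim.

Let $Y$ be the vector of logarithms of the basic quantities. It satisfies an autonomous system $\dot Y=\Phi(Y)$, where $\Phi$ is entire. By the claim, $\|\Phi\|_\infty=O(N(\alpha))$ on the complex polydisc of radius $1/2$ about $Y(\alpha)$.

By Cauchy's existence and uniqueness theorem, $Y$ extends holomorphically to a disc of radius $\kappa/N(\alpha)$ and stays in that polydisc. Since $p_i$ is a basic quantity, $|p_i(t)|\le e^{1/2}$. The assertion about $N$ follows because $N$ is built from positive monomials by sums and maxima. Q.E.D.

***Proof of Theorem 3.*** We first show that $p(\alpha')$ can be computed to any polynomial number of digits in polynomial time. Note that $G$ and its first two derivatives can be evaluated in polynomial time by the usual recursions for the $P_r$ and for $e_m$.

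*Correction.* By (21) and Lemma 9, the Hessian of $G$ on $c^\perp$ has inverse of norm at most $2^{\mathrm{poly}}$ along the branch, for $0\le\alpha\le\alpha'$. Within unit distance of the branch, the derivatives of $G$ of order at most three are bounded by $2^{\mathrm{poly}}$.

So there is a moderate radius $\zeta$ such that Newton's method on the plane $c\cdot y=1$ converges quadratically to $y(\alpha)$ from any point within $\zeta$ of it. With rounding, it yields any polynomial number of digits in polynomial time.

The same bounds give $\|\dot y\|\le2^{\mathrm{poly}}$. Choose a moderate $h<\alpha'$ so small that $y$ moves by less than $\zeta/2$ over any interval of length $h$. A step of length at most $h$ can then be made by Newton's method alone.

*Starting point.* The point $y(0)$ maximizes the concave function $\log e_m$ on the simplex, and its coordinates have a known moderate lower bound. The ellipsoid method finds a point whose value is within $2^{-\mathrm{poly}}$ of this maximum in polynomial time (Grötschel, Lovász and Schrijver, 1988). By the Hessian bound and concavity, a sufficiently accurate such point lies within $\zeta/2$ of $y(0)$. From it we obtain $y(h)$.

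*Prediction.* Suppose we have reached $\alpha\ge h$. If $\alpha'-\alpha\le h$, we finish by correction. Otherwise, put $\varrho=\kappa/N(\alpha)$. This number is moderate and, since all basic quantities are moderate, it can be approximated in polynomial time, the $z_k$ being found by bisection. Choose the next budget on a fixed grid of moderate mesh, at distance between $\varrho/16$ and $\varrho/8$ beyond $\alpha$. If that passes $\alpha'$, use $\alpha'$.

By correction, compute $p$ at $\nu$ equally spaced nodes in a subinterval of $[\alpha,\alpha+\min(h,\varrho/8)]$ of moderate length. Evaluate the interpolating polynomial at the next budget. By Lemma 10 and Hermite's integral formula for the remainder, the error is $O(7^{-\nu})$.

Some $\nu\le\mathrm{poly}$ therefore puts the predicted $y$, projected onto the plane, within $\zeta$ of the branch, and we correct it. Errors in the data are magnified by at most $2^{\nu\cdot\mathrm{poly}}$, so polynomial precision suffices. The correction prevents errors from accumulating.

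By Lemma 10, every step but the last accounts for at least an absolute positive constant in $\int N\,d\alpha$. By Lemma 9, there are polynomially many steps.

*The algorithm.* Return to the original problem. By (4), $\sum p_iF_i\le mF$, so

$$F(tp)\ge t^mF(p)\qquad(0\le t\le1). \tag{24}$$

Replace $c_i$ by $c_i(1+i\varepsilon/(2n^2))$. The costs become distinct, and points feasible for the new costs are feasible for the old. By (24), the maximum is multiplied by at least $1-\varepsilon/2$.

For each $d=m,\dots,n$, take $K=\{1,\dots,d\}$ and find the mastered tasks from (2). If the reduced problem is one of those settled in §2, use its explicit solution, when there is one. Otherwise, run the procedure above with $\xi=\varepsilon/(8n)$, and compute $p(\alpha')$ with relative error at most $\xi$ in each coordinate. Discard any run which breaks down, exceeds the polynomial time bound, or gives an infeasible point. Return the best remaining candidate.

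By Theorem 1, some $d$ corresponds to a global maximum. For that $d$, either the explicit solution applies, or the branch exists up to $\alpha^*$ and the run succeeds. Its output is feasible, because both $\alpha'/\alpha^*$ and the $p_i(\alpha')$ are at most $1-\xi$.

Along the branch, $d\log F/d\log\alpha=mP_m/F\le m$. So stopping at $\alpha'$ multiplies $F$ by at least $(1-\xi)^n$. By (24), the same holds for the final rounding. Since $(1-\varepsilon/2)(1-\xi)^{2n}\ge1-\varepsilon$, the theorem follows. Q.E.D.

§6. **An example and an observation.** Take $n=3$, $m=2$, $c=(19,22,23)$ and $\alpha=18.8$. Then $\tau=9.4$, and no task is mastered.

The candidate with $d=2$ gives 9.4 hours to each of the first two tasks. It has $F\approx0.2114$, and it is a local maximum, since $F_3=22.2\lambda<\lambda c_3$.

At $p=(0.4,0.3,0.2)$ the budget is exhausted, $\nabla F=c/50$, and the two numbers $a_k$ are approximately $-0.063$ and $-0.344$. This point is therefore the candidate with $d=3$. It has $F=0.212$, so by Theorem 1 it is the global maximum.

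Theorem 2 describes how each candidate changes with the budget. We have not proved that the best value of $d$ is monotone in $\alpha$. Our results also depend on the linearity of the learning curves.

Finally, consider the matter from the examiner's side. He sets one question on each chapter, and a student knows exactly the fraction $\alpha/C$ of the whole book, where $C=\sum c_i$. The largest possible chance that this student passes is the value of (1). The smallest is one minus the value of the same problem for the failures, with quota $n-m+1$ and budget $C-\alpha$. Hoeffding's theorem gives the sharp bounds on $\Pr(S\ge m)$ when the ordinary mean of the $p_i$ is known. Theorem 3 computes both sharp bounds, to additive error $\varepsilon$ and in time polynomial in the input length and $\log(1/\varepsilon)$, when any mean of the $p_i$ with positive rational weights is known instead.

## REFERENCES

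Boland, P.J. and Proschan, F., *The Reliability of k out of n Systems*, **Annals of Probability**, 11 (1983) 760-764.

Chen, X.-H., Dempster, A.P. and Liu, J.S., *Weighted Finite Population Sampling to Maximize Entropy*, **Biometrika**, 81 (1994) 457-469.

Daskalakis, C. and Papadimitriou, C., *Sparse Covers for Sums of Indicators*, **Probability Theory and Related Fields**, 162 (2015) 679-705.

De, A., *Boolean Function Analysis Meets Stochastic Optimization: An Approximation Scheme for Stochastic Knapsack*, **Proceedings of SODA**, 2018; arXiv:1712.00918.

Derman, C., Lieberman, G.J. and Ross, S.M., *Optimal Allocations in the Construction of k-out-of-n Reliability Systems*, **Management Science**, 21 (1974) 241-250.

Diakonikolas, I., Kane, D.M. and Stewart, A., *Optimal Learning via the Fourier Transform for Sums of Independent Integer Random Variables*, arXiv:1505.00662, 2015.

Gibbons, J. and Tsarev, S.P., *Reductions of the Benney Equations*, **Physics Letters A**, 211 (1996) 19-24.

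Gleser, L., *On the Distribution of the Number of Successes in Independent Trials*, **Annals of Probability**, 3 (1975) 182-188.

Golub, G.H., *Some Modified Matrix Eigenvalue Problems*, **SIAM Review**, 15 (1973) 318-334.

Grofman, B. and Owen, G., *A Theorem on the Optimal Allocation of Effort*, **Revista Colombiana de Matemáticas**, 21 (1987) 201-212.

Grötschel, M., Lovász, L. and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Berlin (Springer) 1988.

Hoeffding, W., *On the Distribution of the Number of Successes in Independent Trials*, **Annals of Mathematical Statistics**, 27 (1956) 713-721.

Marcus, M. and Lopes, L., *Inequalities for Symmetric Functions and Hermitian Matrices*, **Canadian Journal of Mathematics**, 9 (1957) 305-312.
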